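# Logarithmic Individual Regret in Cooperative Nonstochastic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that play the same $K$-armed nonstochastic bandit and communicate over a network with delays. We give an algorithm that improves the individual regret bound of Yi and Vojnović and also adapts to the loss sequence. Suppose that the running averages of the losses converge at rate $o(1/\log^2 t)$, and that in the limit one arm $i^*$ is best, with gaps $\Delta_i$. Then every agent of any connected network has regret $O(N^{-1}\sum_{i\ne i^*}\log(T)/\Delta_i)$ for large $T$. The losses may be deterministic, and $i^*$ may be the worst arm in a constant fraction of the time steps. This follows from a finite-time bound in which the delay appears only in an additive term that depends on neither the horizon nor the gaps. Lower bounds show that the leading terms of both the logarithmic and the worst-case bounds are optimal up to constant factors.

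## 1 Introduction

When several learners face the same decision problem, they can divide the cost of exploration by sharing what they observe. The cooperative nonstochastic multi-armed bandit is a basic model of this situation. There are $N$ agents on the nodes of a graph $G$, and $K$ arms whose losses are fixed by an oblivious adversary. At each time step, every agent plays an arm and sees its loss. A message takes $d$ time steps to cross an edge. We want every agent to have small regret against the best arm in hindsight.

Cesa-Bianchi et al. [4] bounded the average regret of the agents, and Bar-On and Mansour [1] bounded the regret of each agent. Yi and Vojnović [19] introduced a center-based follow-the-regularized-leader algorithm, CFTRL. Their main theorem [19, Theorem 3.1] gives

$$
R_T^v=O\left(\sqrt{\frac{KT}{|\mathcal N(v)|}}+d\log(K)\sqrt{|\mathcal N(c(v))|\,T}\right).\tag{1}
$$

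Here $\mathcal N(v)$ is the closed neighborhood of agent $v$, and $c(v)$ is the center that $v$ follows. The theorem assumes $K\ge\max_v|\mathcal N(v)|$ and a known horizon $T\ge36(d+1)^2K\max_c|\mathcal N(c)|$.

The bound (1) is the same for all loss sequences, and the centers of CFTRL do incur regret of order $\sqrt T$ even when the losses are constant (Appendix A.3). For i.i.d. losses, on the other hand, cooperation can give a regret that grows as $\log(T)/N$. We show that this rate does not require stochastic losses, and that it is compatible with a worst-case guarantee better than (1).

### 1.1 Summary of our contributions

Our algorithm pools the observations of $n$ agents that lie within communication time $D$ of a center. One may always take $n=N$. Suppose that arm $i^*$ beats each arm $i$ by $\Delta_i$ per step over every time window, up to a slack. Our main result, Theorem 3.1, shows that every agent has

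$$
R_T^v=O\left(U+\sqrt{CU}+D\log K\right),\qquad U=\frac{\log(eT)}{n}\sum_{i\ne i^*}\frac1{\Delta_i}+\frac{\log K}{\Delta_{\min}}.
$$

The quantity $C$ is determined by the slack and the smallest gap. It is zero for i.i.d. losses, and it stays bounded as $T\to\infty$ whenever the slack at time $t$ is $o(t/\log^2t)$. On every sequence, the same algorithm has

$$
R_T^v=O\left(\sqrt{KT/n}+\sqrt{T\log K}+D\log K\right).
$$

The algorithm is not given the horizon, the gaps or the slack. The edge delays may differ, and no relation between $K$, $T$ and the graph is required.

In Corollary 3.5 we obtain one algorithm with the following two guarantees for every agent. At every horizon it replaces (1) by

$$
O\left(\sqrt{KT/|\mathcal N(v)|}+\sqrt{T\log K}+d\log^2K\right).
$$

On sequences whose averages converge at rate $o(1/\log^2t)$, with a unique best arm in the limit, it has

$$
\limsup_{T\to\infty}\frac{R_T^v}{\log T}=O\Big(\frac1N\sum_{i\ne i^*}\frac1{\Delta_i}\Big).
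$$

Theorem 4.1 shows that, for $n=N$, both terms of $U$ and both $\sqrt T$ terms are necessary.

### 1.2 Related work

The bounds of [1, 4, 19] are worst-case bounds of order $\sqrt T$, as are those of Ito et al. [8] for linear bandits. Cooperative algorithms with logarithmic regret, such as those of Martínez-Rubio et al. [11] and Barnea et al. [2], were developed for stochastic losses.

The closest cooperative result is due to Qiu, Zhang and Cesa-Bianchi [15]. They study a harder problem, in which agents have different losses and communicate by gossip with spectral gap $\gamma$. They obtain regret $\tilde O(\sqrt{(\gamma^{-1/2}+K/N)T})$, and also a best-of-both-worlds bound, by a reduction to bandits with delayed feedback. We use their schedule of blocks with a lag of one block. When all feedback is delayed, the delay multiplies other terms of the bound. For example, the stochastic bound of Masoudian et al. [12] contains $\sum_{i\ne i^*} d/(\Delta_i\log K)+dK^{1/3}\log K$. We avoid such terms by using the fact that an agent sees its own loss immediately.

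Our regularizer is the hybrid of Zimmert and Seldin [20]. We use the self-bounding technique of Wei and Luo [18] and Zimmert and Seldin [21], and our treatment of the entropy term is close to the analyses of Hedge in [7, 13]. The standard self-bounding argument charges every violation of the gap, so it gives only $\sqrt T$ regret on many periodic sequences.

For a single agent, Seldin and Slivkins [17] and Pogodin and Lattimore [14] give polylogarithmic bounds for deterministic sequences whose cumulative losses are linearly separated. Their assumption is weaker than ours, because it concerns only windows that start at time 1. Under our assumption we obtain the optimal order $\log T$, divided by the number of agents.

The rule by which our agents use their own losses is an importance-weighted form of the reinforcement rule of Cross [5], whose mean motion is the replicator dynamics [3]. Our window condition resembles the burstiness constraint of Cruz [6], and we analyze it with Lindley's recursion [10].

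### 1.3 Organization of the paper

Section 2 defines the model and the gap condition. Section 3 contains the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 some open questions. All proofs are in the appendix.

## 2 Problem formulation

The set of arms is $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. The $N$ agents are the nodes of a known connected graph $G=(\mathcal V,\mathcal E)$. At time $t$, agent $v$ draws an arm $I_t(v)$ from a distribution $p_t^v$, using private randomness, and observes $\ell_t(I_t(v))$. It may then send messages to its neighbors. A message sent over edge $e$ at the end of step $t$ can be used or forwarded in step $t+d_e+1$. We call $d_e+1$ the *length* of $e$. In [19], $d_e=d\ge1$ for all edges.

The loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^K$ are independent of each other and of the agents' randomness. Their distributions are arbitrary, with means $\mu_1,\mu_2,\dots$. The nonstochastic setting of [19] is the case $\ell_t=\mu_t$. The individual and average regrets are

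$$
R_T^v=\mathbb E\sum_{t=1}^T\ell_t(I_t(v))-\min_{i\in\mathcal A}\sum_{t=1}^T\mu_t(i),\qquad R_T=\frac1N\sum_{v\in\mathcal V}R_T^v .
$$

A *gap vector* for an arm $i^*$ is a vector $\Delta$ with $\Delta_{i^*}=0$ and $\Delta_i\in(0,1]$ for $i\ne i^*$. We write $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. A *slack function* is a nondecreasing function $\sigma\ge0$ on the positive integers such that $\sigma(t)/t$ is nonincreasing. The losses have *gaps $\Delta$ with slack $\sigma$* if

$$
\sum_{r=s+1}^t\big(\mu_r(i)-\mu_r(i^*)\big)\ge\Delta_i(t-s)-\sigma(t)\qquad\text{for all }i\in\mathcal A,\ 0\le s<t\le T.\tag{2}
$$

Every sequence satisfies (2) with $\sigma(t)=2t$. We use two measures of how far the losses are from having exact gaps:

$$
C_\sigma=\sum_{t=1}^T\Big(\frac{c_0\,\sigma(t)\log^2(Kt)}{t}-\Delta_{\min}\Big)_+,\qquad
C_{\rm tot}=\sum_{t=1}^T\max_{i}\big(\Delta_i-\mu_t(i)+\mu_t(i^*)\big)_+ ,
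$$

where $c_0=2^{17}$. The second is the usual total corruption, and it can be much larger than the first. For example, let $K=2$ and repeat the loss vectors $(0,1),(0,1),(1,0)$. Then $C_{\rm tot}\ge\lfloor T/3\rfloor$ for every gap vector. But (2) holds with $\Delta_2=1/3$ and $\sigma\equiv4/3$, so $C_\sigma=O(1)$.

**Additional notation.** Logarithms are natural. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants, which we have not optimized. We write $\mathcal P_{K-1}$ for the probability simplex and $\mathbf e_i$ for its vertices. For $x\in\mathcal P_{K-1}$, let

$$
S(x)=\sum_i\sqrt{x(i)}-1,\qquad H(x)=\sum_ix(i)\log\frac1{x(i)} .
$$

For $z,z'\in\mathbb R^K$, $\operatorname{Cov}_x(z,z')$ is the covariance of $z(I)$ and $z'(I)$ when $I\sim x$, and $\operatorname{Var}_x(z)=\operatorname{Cov}_x(z,z)$. For $a,\theta>0$, define

$$
\pi(z;a,\theta)=\operatorname*{argmin}_{x\in\mathcal P_{K-1}}\big\{\langle x,z\rangle-2aS(x)-\theta H(x)\big\}.
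$$

This minimizer is unique and has positive coordinates. It does not change if a constant is added to all coordinates of $z$.

## 3 Algorithm and regret upper bounds

We first describe the algorithm for a given partition of the network. We then choose the partition.

### 3.1 An anchored cooperative follow-the-regularized-leader algorithm

Partition $\mathcal V$ into connected components, which will act independently of each other. A component has a center and a set $\mathcal R$ of $n\ge1$ of its members, called *reporters*. It also has a spanning tree in which every path from the center has length at most $D$, where $D\ge1$ is an integer.

Time is divided into blocks $\mathcal T_b=\{(b-1)B+1,\dots,bB\}$ of length $B=2D$. The center estimates the losses of block $b$ by

$$
\hat L_b(i)=\frac1n\sum_{v\in\mathcal R}\sum_{t\in\mathcal T_b}\frac{\ell_t(i)\,\mathbb I\{I_t(v)=i\}}{p_t^v(i)} .
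$$

The *anchor* of block $b$ is

$$
x_b=\pi\Big(\sum_{k\le b-2}\hat L_k;\,a_b,\theta_b\Big),\qquad a_b=\sqrt{\frac{bB}{n}},\qquad\theta_b=144B+\sqrt{\frac{bB}{\log K}}.\tag{3}
$$

Each agent starts the block at the anchor and then corrects its distribution using its own losses.

> **Algorithm 1: Anchored cooperative FTRL.** For each block $b=1,2,\dots$:
>
> 1. At the first step $t$ of the block, each agent $v$ sets $p_t^v=x_b$.
> 2. At each step $t$ of the block, $v$ draws $I=I_t(v)$ from $p_t^v$ and observes $\ell_t(I)$. If $t<bB$, it sets
> $$p_{t+1}^v=p_t^v+\frac{36}{\theta_b}\,\big(1-\ell_t(I)\big)\,\frac{x_b(I)}{p_t^v(I)}\,(\mathbf e_I-x_b).$$
> 3. While the next block is played, the reporters' contributions to $\hat L_b$ are summed along the tree. The center computes $x_{b+2}$ and sends it down the tree.

The anchors $x_1$ and $x_2$ are uniform. The center has $\hat L_b$ by step $bB+D$, and all members have $x_{b+2}$ by step $(b+1)B$, so every anchor arrives in time. Each tree edge carries one vector in $\mathbb R^K$ per direction and per block. For comparison, the agents of [19] send such a vector at every step.

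#### 3.1.1 Individual regret upper bound

**Theorem 3.1.** *Let $v$ be any agent in a component that runs Algorithm 1 with parameters $n$ and $D$. The following hold for all losses and all $T\ge1$.*

*(a) The regret satisfies*

$$
R_T^v=O\left(\sqrt{KT/n}+\sqrt{T\log K}+D\log K\right).
$$

*(b) For every arm $i^*$, gap vector $\Delta$ and slack function $\sigma$ that satisfy (2),*

$$
R_T^v=O\left(U+\sqrt{C_\sigma U}+D\log K\right),\qquad\text{where}\quad U=\frac{\log(eT)}{n}\sum_{i\ne i^*}\frac1{\Delta_i}+\frac{\log K}{\Delta_{\min}} .
$$

*If $\sigma$ is constant, then $C_\sigma=O(\sigma\log^3(K+K\sigma/\Delta_{\min}))$.*

*(c) For every arm $i^*$ and gap vector $\Delta$, the regret bound in (b) holds with $C_{\rm tot}$ in place of $C_\sigma$.*

We outline the proof, which rests on three lemmas. Let $L_b=\sum_{t\in\mathcal T_b}\mu_t$, and let $\mathbb E_b$ denote expectation given everything that happens before block $b$.

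**Lemma 3.2.** *For every agent $v$ of the component and every $t\in\mathcal T_b$, $p_t^v$ is a distribution and $p_t^v\ge x_b/2$. Moreover,*

$$
\mathbb E_b\sum_{t\in\mathcal T_b}\ell_t(I_t(v))=\langle x_b,L_b\rangle-\frac{18}{\theta_b}\operatorname{Var}_{x_b}(L_b)+\frac{18}{\theta_b}\sum_{t\in\mathcal T_b}\operatorname{Var}_{x_b}(\mu_t).
$$

**Lemma 3.3.** *Let $0=a_0<a_1\le\dots\le a_m$, let $0=\vartheta_0<\vartheta_1\le\dots\le\vartheta_m$, and let $Z_1,\dots,Z_m\in\mathbb R^K$. Put*

$$
y_b=\pi\Big(\sum_{k\le b-2}Z_k;a_b,\vartheta_b\Big),\qquad h_b(i)=\min\Big\{\frac{6y_b(i)^{3/2}}{a_b},\frac{y_b(i)}{\vartheta_b}\Big\}.
$$

*Let $\nu_1,\dots,\nu_m$ be real numbers with $Z_b(i)-\nu_b\ge-\vartheta_b/12$ for all $b$ and $i$. Then for every arm $j$,*

$$
\sum_{b=1}^m\langle y_b-\mathbf e_j,Z_b\rangle\le\sum_{b=1}^m\Big[2(a_b-a_{b-1})S(y_b)+(\vartheta_b-\vartheta_{b-1})H(y_b)+9\sum_ih_b(i)\big(Z_b(i)-\nu_b\big)^2\Big].
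$$

**Lemma 3.4.** *Let $z\in\mathbb R^K$, $\sigma\ge0$ and $Q\in[0,\sigma]^K$. Put $x=\pi(z;a,\theta)$ and $y=\pi(z+Q;a,\theta+\sigma)$. Then for every arm $j$:*

1. $1/x(j)\le2/y(j)+2(\sigma/a)^2\log^2(e/y(j))$.
2. *If $y(j)\ge3/4$, then $x(j)\ge y(j)$. Consequently $1-x(j)\le4(1-y(j))$ in all cases.*
3. $\sum_{i\ne j}\sqrt{x(i)}\le3\sum_{i\ne j}\sqrt{y(i)}$.

By Lemma 3.3, the use of blocks and of a lag costs the anchors at most $(18/\theta_b)\operatorname{Var}_{x_b}(L_b)$ in block $b$. This term can be quadratic in the delay, and Lemma 3.2 shows that the agents' corrections cancel it. Lemma 3.3 needs no bound on the ratio of successive distributions. Such bounds lead to the restriction on $T$ in [19] and to the factor $K^{1/3}$ in [12].

The remaining terms are small when the anchors concentrate on $i^*$. The difficulty is that, under (2), arm $i^*$ may lose for many blocks in a row. We therefore introduce an auxiliary learner, used only in the analysis. It receives the same estimation noise as the center, but its mean losses are rescheduled so that $i^*$ wins every block. The rescheduling moves the cumulative losses by at most $\sigma$, and we add $\sigma$ to this learner's entropy weight.

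Part 1 of Lemma 3.4 shows that the actual samples are accurate enough for the auxiliary learner, so a self-bounding argument applies to it. Parts 2 and 3 then transfer its concentration on $i^*$ to the anchors.

### 3.2 The choice of the partition

With a single component in which everyone reports, Theorem 3.1 holds with $n=N$ and $D=D_G$. Here $D_G$ is the radius of $G$ measured in edge lengths, or $1$ if $N=1$.

Smaller components are better for short horizons. When all delays equal $d$, we can use the partition of [1], which is also the one used in [19]. Its components are connected, and each contains the closed neighborhood of its center. By [1, Theorem 8], if $v$ is $r(v)$ hops from its center $c(v)$ within its component, then

$$
e^{-r(v)/6}\min\{|\mathcal N(c(v))|,K\}\ge e^{-1}\min\{|\mathcal N(v)|,K\}.\tag{4}
$$

We take $\mathcal N(c)$ as the set of reporters of center $c$. One restart combines the two partitions.

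**Corollary 3.5.** *Let all delays equal $d\ge1$. Run Algorithm 1 on the partition of [1] for $T_0=\lceil D_G^2\log K\rceil$ steps, and then restart it with a single component and $n=N$. Then every agent $v$ has the following guarantees.*

*(a) For all losses and all $T\ge1$,*

$$
R_T^v=O\left(\sqrt{KT/|\mathcal N(v)|}+\sqrt{T\log K}+d\log^2K\right).
$$

*(b) Suppose that $\frac1t\sum_{s\le t}\mu_s(i)=\bar\mu(i)+o(1/\log^2t)$ for every arm $i$, and that $\bar\mu$ has a unique minimizer $i^*$. Then*

$$
\limsup_{T\to\infty}\frac{R_T^v}{\log T}=O\Big(\frac1N\sum_{i\ne i^*}\frac1{\bar\mu(i)-\bar\mu(i^*)}\Big).
$$

The convergence required in (b) holds for every periodic sequence. It also holds for almost every realization of an i.i.d. sequence, regarded as a deterministic sequence.

## 4 Regret lower bounds

The next theorem adapts standard constructions [7, 9, 16] to our setting. Parts (a)–(c) hold even if all observations are shared without delay.

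**Theorem 4.1.** *Fix any algorithm and any agent $v$, and let $\kappa=\max\{K/N,\log K\}$.*

*(a) For every $T$, some deterministic loss sequence gives $R_T^v=\Omega(\min\{T,\sqrt{\kappa T}\})$.*

*(b) Let $\delta\in(0,1/10]$, $\sigma\ge0$ and $T\ge\max\{\kappa/(50\delta^2),\sigma/\delta\}$. There are losses that satisfy (2) with all nonzero gaps equal to $\delta$ and constant slack $\sigma$, that have $C_{\rm tot}\le\sigma$, and for which*

$$
R_T^v=\Omega\left(\kappa/\delta+\sqrt{\sigma\kappa/\delta}\right).
$$

*(c) Suppose that $\sup_TR_T/\sqrt T<\infty$ on every i.i.d. instance with independent Bernoulli arms. On each such instance with means in $[1/4,3/4]$ and a unique best arm,*

$$
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac1{30N}\sum_{i\ne i^*}\frac1{\Delta_i}.
$$

*(d) Suppose that all edges at $v$ have delay at least $d$, where $1\le d\le\min\{K,T\}$. Then $R_T^v\ge d/32$ on some i.i.d. instance with gaps $1/8$.*

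Thus, for $n=N$, the $\sqrt T$ terms in Theorem 3.1 and the two terms of $U$ are optimal up to constants. For equal gaps, the corruption term and the term for constant slack are optimal up to logarithmic factors. Part (d) shows that some additive delay term is needed. It does not show that $D\log K$ is tight.

## 5 Conclusion

We have shown that cooperating agents can each obtain regret of order $\log(T)/N$ on a large class of nonstochastic loss sequences. The same algorithm improves the worst-case bound of [19], and the delay enters both guarantees additively.

Three questions remain open here. The first is whether the cooperative bound extends to several optimal arms, or to slack that grows linearly in $t$. The second is the exact order of the additive delay term. The third is whether agents that know only their own neighborhoods can achieve the same bounds.

## Appendix

### A.1 Upper bounds

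#### A.1.1 Proof of Lemma 3.2

Write $x=x_b$ and $\beta=36/\theta_b$, so that $\beta\le1/(4B)$. Each update preserves the sum of the coordinates. As long as $p_t^v\ge x/2$, an update lowers coordinate $i$ by at most $2\beta x(i)\le x(i)/(2B)$. A block has fewer than $B$ updates, so $p_t^v\ge x/2$ throughout the block by induction.

Given the history before step $t$, the mean of $p_{t+1}^v-p_t^v$ is

$$
\beta\sum_kx(k)(1-\mu_t(k))(\mathbf e_k-x).
$$

Its $i$th coordinate is $-\beta x(i)(\mu_t(i)-\langle x,\mu_t\rangle)$, which does not depend on $p_t^v$. Hence

$$
\mathbb E_b\,\ell_t(I_t(v))=\langle\mathbb E_b\,p_t^v,\mu_t\rangle=\langle x,\mu_t\rangle-\beta\sum_{s\in\mathcal T_b,\ s<t}\operatorname{Cov}_x(\mu_s,\mu_t).
$$

Sum over $t\in\mathcal T_b$ and use the identity $2\sum_{s<t}\operatorname{Cov}_x(\mu_s,\mu_t)=\operatorname{Var}_x(L_b)-\sum_t\operatorname{Var}_x(\mu_t)$. ∎

#### A.1.2 Proof of Lemma 3.3

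Keep the parameters $(a_m,\vartheta_m)$ for $b=m+1$ and $b=m+2$, and define $y_{m+1}$ and $y_{m+2}$ accordingly. Put $Z_0=0$, $F_b=-2a_bS-\vartheta_bH$ and $J_b(x)=\langle x,\sum_{k\le b-2}Z_k\rangle+F_b(x)$.

The point $y_b$ is an interior minimizer of $J_b$. Therefore $E_b:=J_b(y_{b+1})-J_b(y_b)$ equals the Bregman divergence of $F_b$:

$$
E_b=a_b\sum_i\frac{\big(\sqrt{y_{b+1}(i)}-\sqrt{y_b(i)}\big)^2}{\sqrt{y_b(i)}}+\vartheta_b\,\mathrm{KL}(y_{b+1}\|y_b).
$$

We also have

$$
J_{b+1}(y_{b+1})-J_b(y_b)=\langle y_{b+1},Z_{b-1}\rangle+(F_{b+1}-F_b)(y_{b+1})+E_b .
$$

Sum this over $b=1,\dots,m+1$, and use $J_{m+2}(y_{m+2})\le J_{m+2}(\mathbf e_j)=\sum_bZ_b(j)$. The result is

$$
\sum_{b=1}^m\langle y_{b+2}-\mathbf e_j,Z_b\rangle\le\sum_{b=1}^m(F_{b-1}-F_b)(y_b)-\sum_{b=1}^{m+1}E_b.\tag{5}
$$

With roots taken coordinatewise, define the squared distance

$$
\rho_b(x,y)=a_b\|x^{1/4}-y^{1/4}\|_2^2+\vartheta_b\|x^{1/2}-y^{1/2}\|_2^2 .
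$$

We have $(\sqrt q-\sqrt p)^2/\sqrt p\ge(q^{1/4}-p^{1/4})^2$ and $\mathrm{KL}(y\|x)\ge\|x^{1/2}-y^{1/2}\|_2^2$. Hence $E_b\ge\rho_b(y_b,y_{b+1})$. The triangle inequality and $\rho_b\le\rho_{b+1}$ give $\rho_b(y_b,y_{b+2})\le2E_b+2E_{b+1}$. So (5) implies

$$
\sum_{b=1}^m\langle y_b-\mathbf e_j,Z_b\rangle\le\sum_{b=1}^m\Big[(F_{b-1}-F_b)(y_b)+\langle y_b-y_{b+2},Z_b-\nu_b\mathbf 1\rangle-\tfrac14\rho_b(y_b,y_{b+2})\Big].
$$

Fix $b$ and $i$, and write $p=y_b(i)$, $q=y_{b+2}(i)$ and $z=Z_b(i)-\nu_b$. It remains to show that

$$
(p-q)z-\frac{a_b}4\big(p^{1/4}-q^{1/4}\big)^2-\frac{\vartheta_b}4\big(\sqrt p-\sqrt q\big)^2\le9h_b(i)z^2.\tag{6}
$$

If $q>4p$, then $q-p\le3(\sqrt q-\sqrt p)^2$. Since $z\ge-\vartheta_b/12$, the left side of (6) is at most zero.

If $q\le4p$, then

$$
|p-q|\le3\sqrt p\,\big|\sqrt p-\sqrt q\big|\le3(1+\sqrt2)\,p^{3/4}\big|p^{1/4}-q^{1/4}\big| .
$$

Apply the inequality $\alpha s-\lambda s^2/4\le\alpha^2/\lambda$ with each of these two bounds. The left side of (6) is at most $9pz^2/\vartheta_b$, and also at most $9(1+\sqrt2)^2p^{3/2}z^2/a_b$. As $(1+\sqrt2)^2<6$, this proves (6). ∎

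#### A.1.3 Proof of Lemma 3.4

If $\sigma=0$, then $x=y$ and there is nothing to prove. Let $\sigma>0$. The function $\phi(p)=a/\sqrt p-\theta\log p$ is strictly decreasing. By the optimality conditions, neither $z(i)-\phi(x(i))$ nor $z(i)+Q(i)-\phi(y(i))+\sigma\log y(i)$ depends on $i$. Hence there is an $r>0$ such that

$$
\phi(x(i))-\phi(y(i))=\sigma\log\frac r{y(i)}-Q(i)\qquad\text{for all }i.\tag{7}
$$

Since $0\le Q(i)\le\sigma$, it follows that

$$
x(i)\le y(i)\ \Rightarrow\ y(i)\le r,\qquad\qquad x(i)\ge y(i)\ \Rightarrow\ y(i)\ge r/e.\tag{8}
$$

Some arm has $x(i)\ge y(i)$, so $r\le e$. Put $\mathcal A^+=\{i:x(i)>y(i)\}$ and $\mathcal A^-=\{i:x(i)<y(i)\}$.

*Part 1.* The claim is clear unless $j\in\mathcal A^-$. In that case (7) gives $a/\sqrt{x(j)}\le a/\sqrt{y(j)}+\sigma\log(e/y(j))$. Divide by $a$ and square.

*Part 2.* If $j\in\mathcal A^-$, there is an arm $k\in\mathcal A^+$. By (8), $y(j)\le e\,y(k)\le e(1-y(j))$. Thus $y(j)\le e/(1+e)<3/4$.

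*Part 3.* By concavity of the square root and (8),

$$
\sum_{i\in\mathcal A^+}\big(\sqrt{x(i)}-\sqrt{y(i)}\big)\le\frac{\sqrt e}{2\sqrt r}\sum_{i\in\mathcal A^+}\big(x(i)-y(i)\big)\le\frac{\sqrt e}{2\sqrt r}\sum_{i\in\mathcal A^-}y(i)\le\frac{\sqrt e}2\sum_{i\in\mathcal A^-}\sqrt{y(i)} .
$$

If $j\in\mathcal A^-$, bound its term in the last sum by $\sqrt{e\,y(k)}$ for some $k\in\mathcal A^+$. In either case that sum is at most $\sqrt e\sum_{i\ne j}\sqrt{y(i)}$. The claim follows because $1+e/2<3$. ∎

#### A.1.4 Two auxiliary lemmas

Let $m=\lfloor T/B\rfloor$. From now on, sums over $b$ run from $1$ to $m$. Fix a reference arm $i^*$, which for the moment is arbitrary.

Let $\psi(u)=u\log(e/u)$. On $[0,1]$ this function is increasing and concave, and $u\le\psi(u)\le1$. For a distribution $y$, define

$$
u(y)=1-y(i^*),\qquad s(y)=\sum_{i\ne i^*}\sqrt{y(i)},\qquad\Lambda(y)=\sum_{i\ne i^*}y(i)\log^2\frac e{y(i)},
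$$

$$
w_b(y)=\frac{s(y)}{\sqrt{nbB}}+\sqrt{\frac{\log K}{bB}}\;\psi(u(y)).
$$

For a sequence $\mathbf y=(y_b)$ of random distributions, put $W(\mathbf y)=B\sum_b\mathbb E\,w_b(y_b)$.

Since $y(i^*)\log(1/y(i^*))\le u(y)$, we have $H(y)\le\sum_{i\ne i^*}y(i)\log(e/y(i))$. By Jensen's inequality, this sum is at most $u(y)\log K+\psi(u(y))$. Therefore

$$
S(y)\le s(y),\qquad H(y)\le\Lambda(y),\qquad H(y)\le3\log(K)\,\psi(u(y)).\tag{9}
$$

**Lemma A.1.** *Let $\sigma$ be a slack function and put $\sigma_b=\sigma(bB)$. Let $Q_b\in[0,\sigma_b]^K$ be deterministic vectors, with $Q_0=Q_{-1}=0$. Suppose that any two coordinates of $M_b=L_b+Q_b-Q_{b-1}$ differ by at most $B$. Define*

$$
y_b=\pi\Big(\sum_{k\le b-2}\hat L_k+Q_{b-2};\ a_b,\ \theta_b+\sigma_b\Big).
$$

*Then for every arm $j$,*

$$
\sum_b\mathbb E\Big[\langle y_b-\mathbf e_j,M_b\rangle-\frac{18}{\theta_b}\operatorname{Var}_{y_b}(M_b)\Big]\le144B\log K+1800\Big(W(\mathbf y)+\sum_b\frac{\sigma_b}b\,\mathbb E\Lambda(y_b)\Big).
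$$

*Proof.* Let $\xi_b=\hat L_b-L_b$. It is a sum of $B$ martingale differences, one for each step of the block. Given the past and $\ell_t$, the reporters draw their arms independently. Also $p_t^v\ge x_b/2$, and $\ell_t(i)$ has variance at most $1/4$. Hence

$$
\mathbb E_b\,\xi_b=0,\qquad-B\le\xi_b(i)\le\frac{2B}{x_b(i)},\qquad\mathbb E_b\,\xi_b(i)^2\le\frac{2B}{nx_b(i)}+\frac B4.\tag{10}
$$

Lemma 3.4 applies to the pair $x_b,y_b$, because $Q_{b-2}\in[0,\sigma_b]^K$. Its first part and the identity $na_b^2=bB$ give

$$
\mathbb E_b\,\xi_b(i)^2\le V_b(i):=\frac{4B}{ny_b(i)}+\frac B4+\frac{4\sigma_b^2}b\log^2\frac e{y_b(i)} .
$$

We apply Lemma 3.3 with $Z_b=M_b+\xi_b$ and $\vartheta_b=\theta_b+\sigma_b$. Its iterates are then the $y_b$ defined above. We choose

$$
\nu_b=\langle y_b,M_b\rangle+\zeta_b,\qquad\zeta_b=\xi_b(i^*)\,\mathbb I\{y_b(i^*)\ge3/4\}.
$$

If $y_b(i^*)\ge3/4$, then $x_b(i^*)\ge3/4$ by Lemma 3.4. So $\zeta_b\le8B/3$ by (10). It follows that $Z_b(i)-\nu_b\ge-5B\ge-\vartheta_b/12$, as required.

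The distribution $y_b$ is determined before block $b$. The left side in Lemma 3.3 therefore has expectation $\sum_b\mathbb E\langle y_b-\mathbf e_j,M_b\rangle$. We now bound the right side.

*Regularization terms.* We have $\sqrt b-\sqrt{b-1}\le1/\sqrt b$. Since $\sigma(t)/t$ is nonincreasing, we also have $\sigma_b-\sigma_{b-1}\le\sigma_b/b$, where $\sigma_0=0$. By (9),

$$
2(a_b-a_{b-1})S(y_b)+(\vartheta_b-\vartheta_{b-1})H(y_b)\le144B\log(K)\,\mathbb I\{b=1\}+3Bw_b(y_b)+\frac{\sigma_b}b\Lambda(y_b).
$$

*Quadratic terms.* Since $h_b(i)\le y_b(i)/\theta_b$,

$$
9\,\mathbb E_b\sum_ih_b(i)(Z_b(i)-\nu_b)^2\le\frac{18}{\theta_b}\operatorname{Var}_{y_b}(M_b)+18X_b,\qquad X_b:=\sum_ih_b(i)\,\mathbb E_b(\xi_b(i)-\zeta_b)^2 .
$$

For the three terms of $V_b(i)$ we use, in turn, the bounds $h_b(i)\le6y_b(i)^{3/2}/a_b$, $h_b(i)\le y_b(i)/\theta_b$ and $\sigma_bh_b(i)\le y_b(i)$. This gives

$$
h_b(i)V_b(i)\le\frac{24B\sqrt{y_b(i)}}{\sqrt{nbB}}+\frac B4\sqrt{\frac{\log K}{bB}}\,y_b(i)+\frac{4\sigma_b}b\,y_b(i)\log^2\frac e{y_b(i)}.\tag{11}
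$$

Write $Y_b=Bw_b(y_b)+(\sigma_b/b)\Lambda(y_b)$. By (11), $\sum_{i\ne i^*}h_b(i)V_b(i)\le24Y_b$. There are two cases.

- Suppose that $y_b(i^*)\ge3/4$. The term of $i^*$ in $X_b$ vanishes. For $i\ne i^*$ we have $V_b(i^*)\le V_b(i)$, so $\mathbb E_b(\xi_b(i)-\zeta_b)^2\le4V_b(i)$. Hence $X_b\le96Y_b$.
- Suppose that $y_b(i^*)<3/4$. Then $\zeta_b=0$ and $u(y_b)>1/4$. It follows that $\sqrt{y_b(i^*)}\le2s(y_b)$, that $y_b(i^*)\le3u(y_b)$, and that $y_b(i^*)\log^2(e/y_b(i^*))\le4/e\le8\Lambda(y_b)$. By (11), the term of $i^*$ is at most $48Y_b$. Hence $X_b\le72Y_b$.

The lemma follows because $18\cdot96+3\le1800$. ∎

**Lemma A.2.** *Let $\Delta$ be a gap vector for $i^*$. For any sequence $\mathbf y$ of random distributions, put $\Gamma(\mathbf y)=B\sum_b\mathbb E\langle y_b,\Delta\rangle$. Then $W(\mathbf y)\le4\sqrt{U\,\Gamma(\mathbf y)}$.*

*Proof.* Fix $\lambda>0$. For $i\ne i^*$,

$$
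\sqrt{\frac{y_b(i)}{nbB}}\le\frac\lambda2\Delta_iy_b(i)+\frac1{2\lambda nbB\Delta_i}.
$$

Next, let $\omega(t)=\sqrt{\log(K)/t}$ and $\alpha=\lambda\Delta_{\min}/2$. Maximizing over $u$ shows that

$$
\omega(t)\psi(u)\le\alpha u+\omega(t)e^{-\alpha/\omega(t)}.
$$

The last term decreases in $t$, so

$$
B\sum_b\omega(bB)e^{-\alpha/\omega(bB)}\le\int_0^\infty\omega(t)e^{-\alpha/\omega(t)}\,dt=\frac{2\log K}\alpha .
$$

Finally, $\Delta_{\min}u(y)\le\langle y,\Delta\rangle$ and $\sum_b1/b\le\log(eT)$. Together these bounds give $W(\mathbf y)\le\lambda\Gamma(\mathbf y)+4U/\lambda$. Optimize over $\lambda$. ∎

#### A.1.5 Proof of Theorem 3.1

Apply Lemma A.1 with $\sigma\equiv0$ and $Q_b=0$, so that $y_b=x_b$ and $M_b=L_b$. For every arm $j$,

$$
\sum_b\mathbb E\Big[\langle x_b-\mathbf e_j,L_b\rangle-\frac{18}{\theta_b}\operatorname{Var}_{x_b}(L_b)\Big]\le144B\log K+1800\,W(\mathbf x).\tag{12}
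$$

Since $\operatorname{Var}_{x_b}(\mu_t)\le u(x_b)$, the last term in Lemma 3.2 is at most $18Bw_b(x_b)$. The final $T-mB$ steps add at most $B$ to the regret. Let $j$ be the best arm in hindsight, which need not be $i^*$. Then Lemma 3.2 and (12) give

$$
R_T^v\le B+144B\log K+1818\,W(\mathbf x).\tag{13}
$$

**Part (a).** We have $s(x_b)\le\sqrt K$ and $\psi\le1$. Hence $W(\mathbf x)\le2\sqrt{KT/n}+2\sqrt{T\log K}$, and (13) gives the claim.

**Part (b).** Put $g_b(i)=L_b(i)-L_b(i^*)$. Starting from $Q_0=0$, define

$$
Q_b(i)=\big(Q_{b-1}(i)+B\Delta_i-g_b(i)\big)_+ .
$$

Then $Q_b(i^*)=0$. Unrolling the recursion and using (2), we get

$$
Q_b(i)=\max_{0\le k\le b}\ \sum_{l=k+1}^b\big(B\Delta_i-g_l(i)\big)\le\sigma(bB).
$$

For $M_b=L_b+Q_b-Q_{b-1}$, we have

$$
\tilde g_b(i):=M_b(i)-M_b(i^*)=\max\{g_b(i)-Q_{b-1}(i),\,B\Delta_i\}\in[B\Delta_i,B].
$$

So Lemma A.1 applies. Let $\mathbf y$ be the resulting sequence and write $\Gamma=\Gamma(\mathbf y)$.

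We have $\operatorname{Var}_{y_b}(M_b)\le B\langle y_b,\tilde g_b\rangle$ and $18B/\theta_b\le1/8$. For $j=i^*$, the left side in Lemma A.1 is therefore at least $\frac78\Gamma$. With Lemma A.2, this gives

$$
\tfrac78\Gamma\le144B\log K+7200\sqrt{U\Gamma}+1800\sum_b\frac{\sigma_b}b\,\mathbb E\Lambda(y_b).\tag{14}
$$

We now bound the last sum. Fix $b$ and let $t=bB\ge2$. The function $p\log^2(e/p)$ increases on $(0,1/e]$. Treating the coordinates above and below $(Kt)^{-2}$ separately, we obtain

$$
\Lambda(y)\le\big(u(y)+t^{-2}\big)\log^2(eK^2t^2)\le9\big(u(y)+t^{-2}\big)\log^2(Kt).
$$

Put $\varepsilon(t)=\sigma(t)\log^2(Kt)/t$. Since $u(y_b)+t^{-2}\le2$,

$$
\begin{aligned}
1800\,\frac{\sigma_b}b\Lambda(y_b)&\le16200\,B\,\varepsilon(t)\big(u(y_b)+t^{-2}\big)\\
&\le\frac B2\Delta_{\min}u(y_b)+\frac B{2t^2}+B\big(32400\,\varepsilon(t)-\Delta_{\min}\big)_+ .
\end{aligned}
$$

Let $t'$ be any of the last $B/2$ steps of block $b$. Then $t/2\le t'\le t$, so $\sigma(t)/t\le\sigma(t')/t'$ and $\log(Kt)\le2\log(Kt')$. Hence $32400\,\varepsilon(t)\le c_0\,\varepsilon(t')$. Summing over $b$, the last term of (14) is at most $\frac12\Gamma+1+2C_\sigma$. Therefore

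$$
\tfrac38\Gamma\le144B\log K+1+2C_\sigma+7200\sqrt{U\Gamma},
$$

which implies $\Gamma=O(U+C_\sigma+B\log K)$.

It remains to return to the anchors. By Lemma 3.4, $s(x_b)\le3s(y_b)$ and $u(x_b)\le4u(y_b)$. Concavity and monotonicity of $\psi$ give

$$
\psi(u(x_b))\le4\psi(u(x_b)/4)\le4\psi(u(y_b)).
$$

Thus

$$
W(\mathbf x)\le4W(\mathbf y)\le16\sqrt{U\Gamma}=O\left(U+\sqrt{C_\sigma U}+B\log K\right),
$$

and (13) gives the regret bound.

Now let $\sigma$ be constant. We have $\log^2z\le3\sqrt z$ for $z\ge1$. So the $t$th term of $C_\sigma$ vanishes unless $Kt\le(3c_0K\sigma/\Delta_{\min})^2$. Summing $c_0\sigma\log^2(Kt)/t$ over these $t$ gives the stated bound on $C_\sigma$.

**Part (c).** Let $C_b$ be the contribution of block $b$ to $C_{\rm tot}$. Then $g_b(i)\ge B\Delta_i-C_b$, and so $|g_b(i)|\le g_b(i)+2C_b$. Since also $|g_b(i)|\le B$, we get $\operatorname{Var}_{x_b}(L_b)\le B(\langle x_b,g_b\rangle+2C_b)$. It follows that

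$$
\langle x_b,g_b\rangle-\frac{18}{\theta_b}\operatorname{Var}_{x_b}(L_b)\ge\tfrac78B\langle x_b,\Delta\rangle-\tfrac98C_b .
$$

Now (12) with $j=i^*$ and Lemma A.2 give $\Gamma(\mathbf x)=O(U+C_{\rm tot}+B\log K)$. A second use of Lemma A.2, followed by (13), completes the proof. ∎

#### A.1.6 Proof of Corollary 3.5

The regret is at most the sum of the regrets of the two phases, each measured against its own best arm.

**Part (a).** By (4), every agent is within $6\log(eK)$ hops of its center, so $D=O(d\log K)$ in the first phase. Also by (4), the component of $v$ has $n\ge\min\{|\mathcal N(v)|,K\}/e$. Hence

$$
\sqrt{KT/n}=O\left(\sqrt{KT/|\mathcal N(v)|}+\sqrt T\right),
$$

and Theorem 3.1(a) gives the claimed bound for this phase.

The second phase occurs only if $T>T_0$, and then $D_G\log K\le\sqrt{T\log K}$. Its regret is therefore $O(\sqrt{KT/N}+\sqrt{T\log K})$.

**Part (b).** The first phase costs at most $T_0$. Removing it from the sequence preserves the convergence assumption, so we count time from the restart. Let $\Delta_i=\bar\mu(i)-\bar\mu(i^*)$ and

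$$
\eta(t)=\max_i\Big|\sum_{s\le t}\mu_s(i)-t\bar\mu(i)\Big|=o(t/\log^2t).
$$

For a large enough constant $A\ge0$, the function

$$
\sigma(t)=A+\frac{\Delta_{\min}}{2c_0}\cdot\frac t{\log^2(e^2t)}
$$

satisfies $\sigma(t)\ge4\eta(t)$ for all $t\ge1$. It is a slack function. The sum in (2) differs from $\Delta_i(t-s)$ by at most $2\eta(t)+2\eta(s)\le\sigma(t)$, so (2) holds for every $T$.

Finally, $c_0\sigma(t)\log^2(Kt)/t\to\Delta_{\min}/2$. Only finitely many terms of $C_\sigma$ are therefore positive, and $C_\sigma$ is bounded in $T$. Apply Theorem 3.1(b) with $n=N$, divide by $\log T$, and let $T\to\infty$. ∎

### A.2 Lower bounds

#### A.2.1 Proof of Theorem 4.1

Let $\epsilon\in(0,1/4]$. Under $P_j$, all losses are independent Bernoulli variables, with mean $1/2-\epsilon$ for arm $j$ and mean $1/2$ for the other arms. Under $P_0$, all means are $1/2$.

*Claim.* Suppose that the first $t_0$ actions of $v$ are produced by a procedure that observes at most $n_0$ arms per step. If

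$$
\epsilon^2t_0\le\max\{K/n_0,\log K\}/50,
$$

then $R_{t_0}^v\ge\epsilon t_0/4$ under some $P_j$.

To prove the claim, let $f_j$ be the fraction of these steps in which $v$ plays $j$, and put $q=\frac1K\sum_j\mathbb E_{P_j}f_j$. Note that $\frac1K\sum_j\mathbb E_{P_0}f_j=1/K$. Write $\mathrm{kl}$ for the Bernoulli relative entropy. Between $1/2$ and $1/2-\epsilon$ it is at most $4\epsilon^2$ in either direction. The chain rule, data processing and joint convexity give

$$
\mathrm{kl}(1/K,q)\le4\epsilon^2t_0n_0/K,\qquad\mathrm{kl}(q,1/K)\le4\epsilon^2t_0 .
$$

Suppose that $q>3/4$. By Pinsker's inequality, both left sides are at least $1/8$. The second is also at least $\frac34\log K-\log2$, and the larger of these two bounds is at least $(\log K)/12$. It follows that $\epsilon^2t_0\ge\max\{K/(32n_0),(\log K)/48\}$, a contradiction. So $q\le3/4$, which proves the claim.

**Part (a).** Take $n_0=N$, $t_0=T$ and $\epsilon=\min\{1/4,\sqrt{\kappa/(50T)}\}$. Averaged over realizations of the losses, the regret on the realized sequence is at least the regret under $P_j$. So some deterministic sequence attains the bound.

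**Part (b).** Let $\tau=\max\{\kappa/(50\delta^2),\sigma/\delta\}$, which is at least $1$. Take $n_0=N$, $t_0=\lfloor\tau\rfloor$ and $\epsilon=\sqrt{\kappa/(50\tau)}\le\delta$. Use the instance $P_j$ from the claim for $t_0$ steps, and then lower the mean of arm $j$ to $1/2-\delta$.

For these losses, $C_{\rm tot}=(\delta-\epsilon)t_0$. This is zero if $\tau=\kappa/(50\delta^2)$, and at most $\sigma$ otherwise. Hence (2) holds with slack $\sigma$. The steps after $t_0$ contribute nonnegative regret, so

$$
R_T^v\ge\epsilon\tau/8=\Omega(\sqrt{\kappa\tau})=\Omega\left(\kappa/\delta+\sqrt{\sigma\kappa/\delta}\right).
$$

**Part (c).** Let $P$ be the given instance, with mean vector $\mu$. Fix $i\ne i^*$, and let $N_i$ be the total number of plays of $i$ by all agents. Obtain $P'$ by changing the mean of arm $i$ to $\mu(i^*)-\Delta_i/4\in[1/8,3/4]$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the laws of the observations satisfy $\mathrm{KL}(P\|P')\le15\Delta_i^2\,\mathbb E_PN_i$.

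By the regret assumption, $P(N_i\ge NT/2)+P'(N_i<NT/2)\le A/\sqrt T$ for some $A$ that does not depend on $T$. By the Bretagnolle–Huber inequality, the same sum is at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Hence

$$
\mathbb E_PN_i\ge(1-o(1))\frac{\log T}{30\Delta_i^2}.
$$

The result follows from $R_T=\frac1N\sum_i\Delta_i\,\mathbb E_PN_i$.

**Part (d).** Agent $v$ receives no message during the first $d$ steps. Apply the claim with $n_0=1$, $t_0=d$ and $\epsilon=1/8$. Later steps contribute nonnegative regret. ∎

### A.3 Discussion on the regret bounds

#### A.3.1 Comparison with CFTRL

The assumptions behind (1) imply $T\ge K$, and so $\log K\le\sqrt T$. Hence $\sqrt{T\log K}+d\log^2K=O(d\log(K)\sqrt T)$, and Corollary 3.5(a) implies (1).

The logarithmic bound cannot be obtained by a better analysis of CFTRL. Take $\ell_t=(0,1,\dots,1)$ for all $t$. A center $c$ of CFTRL plays

$$
p_t(i)=\big(\eta\hat L_t^{\rm obs}(i)+\lambda_t\big)^{-2},\qquad\eta=\sqrt{|\mathcal N(c)|/(3T)},
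$$

where $\hat L_t^{\rm obs}$ is its cumulative loss estimate and $\lambda_t$ is a normalizer. Arm 1 has estimate zero, so $p_t(1)\ge1/K$ and $\lambda_t\le\sqrt K$. Since $\mathbb E\hat L_t^{\rm obs}(i)\le t$, Jensen's inequality gives $\mathbb Ep_t(i)\ge1/(4K)$ for all $t\le\sqrt K/\eta$. The center's regret is therefore $\Omega(\sqrt{KT/|\mathcal N(c)|})$. On the same sequence, Theorem 3.1(b) gives $O((K/n)\log(eT)+D\log K)$.

#### A.3.2 The lower bound stated by Yi and Vojnović

Theorem 4.1 of [19] states that every agent has worst-case regret $\Omega(\sqrt{dT\log K})$ and, for large $T$, $\Omega(\sqrt{KT/|\mathcal N(v)|})$. Our Theorem 3.1(a) can be smaller than both. Neither statement holds in general in this model.

The argument for the first compares the agent with a learner whose feedback is all delayed. But an agent observes its own loss at once. By ignoring all messages, it already has regret $O(\sqrt{KT})$ for every $d$ [21]. Lemma 3.2 relies on this immediate observation.

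The argument for the second allows $v$ only $O(|\mathcal N(v)|)$ bits per step. But a distribution sent by a neighbor can summarize the observations of many other agents. For example, a leaf of a large star benefits from all the other leaves through the distribution that it receives from the center.
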